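# Price-Responsive Benchmarks for Adversarial Contextual Bandits with Risk Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial contextual bandits with $K$ arms, $N$ experts and $m$ long-term risk constraints. Competing with the best mixed policy that is safe on average is impossible, so it is standard to compete with the best one that is safe in every round. We ask how much of this retreat is necessary. We show that the strongest attainable benchmark that ignores the order of the rounds is the best policy that responds to a price on risk and is charged at the worst price in each round. It can improve on the standard benchmark by almost $T$. We then determine, for fixed $m$ and up to logarithmic factors, every guarantee that is possible against it. Prescribe one tolerance for the regret and one for each constraint, and let $e_1\le e_2\le e_3$ be the three smallest, with $e_3=T$ if $m=1$. The tolerances can be met if and only if
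$$e_1^2\,e_2\,e_3\;\gtrsim\;T^3K\ln N.$$
Our algorithm works with high probability, needs no strictly safe policy, and makes one EXP4-type update per round. If a policy with safety margin $\rho$ exists, the optimal regret with no violation scales as $\rho^{-2/3}$, $\rho^{-3/4}$ and $\rho^{-1}$ for one, two, and three or more constraints.

## 1 Introduction

In the adversarial *contextual bandit* problem, a learner repeatedly sees a context, pulls one of $K$ arms and observes the cost of that arm. EXP4 (Auer et al., 2002) competes with the best of $N$ experts with regret $O(\sqrt{TK\ln N})$. Sun, Dey and Kapoor (2016) gave each arm an adversarial *risk* and required the learner's average risk to stay below a threshold. Adapting an example of Mannor et al. (2009), they showed that such a learner cannot compete with the mixed policies that are safe on average. They therefore competed with those that are safe in every round. Their algorithm EXP4.R has expected regret of order $\sqrt T$ and violation of order $T^{3/4}$.

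Much later work keeps this benchmark and improves the rates. With full information, $O(\sqrt T)$ regret and $\tilde O(\sqrt T)$ violation are possible without Slater's condition (Sinha and Vaze, 2024; Yu et al., 2026), and the violation can be smaller in special cases (Balasundaram et al., 2026). Other benchmarks require safety over windows (Liakopoulos et al., 2019), restrict the spending pattern (Braverman et al., 2025), or ask for a fraction of the optimal reward (Castiglioni et al., 2022; Bernasconi et al., 2024).

The closest work comes from approachability. For a known finite game with full monitoring, Mannor et al. (2009) attain a convex relaxation of the best constrained reward in hindsight and show that it is tight for one constraint. Bernstein and Shimkin (2015) give a simpler algorithm. These guarantees depend on the size of the game, and in our setting the adversary chooses among all cost and risk vectors for $N$ experts. Mannor et al. (2014) and Marinov et al. (2026) approach related targets by restarting a regret minimizer in blocks. This gives the rate $T^{-1/4}$, and Marinov et al. also obtain a dimension-dependent rate $T^{-1/3}$. To our knowledge, it has not been asked what the strongest benchmark costs in regret and in each violation when there are many experts and bandit feedback.

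We first write the relaxation of Mannor et al., taken over the rounds that actually occur, in a dual form. The comparator becomes a map from Lagrange multipliers, or *prices*, to decisions. Constant maps give exactly the benchmark of Sun et al. We then find the whole attainable region against this comparator. With regret $R$, a common violation bound $V$ and $A=K\ln N$, the region is as follows, up to logarithmic factors.

| Constraints | $R\le V$ | $R\ge V$ | Regret with margin $\rho$ and no violation |
|---|---|---|---|
| $m=1$ | $R^2V\ge AT^2$ | $RV^2\ge AT^2$ | $\rho^{-2/3}(AT^2)^{1/3}$ |
| $m=2$ | $R^2V^2\ge AT^3$ | $RV^3\ge AT^3$ | $\rho^{-3/4}(AT^3)^{1/4}$ |
| $m\ge3$ | $R^2V^2\ge AT^3$ | $V^4\ge AT^3$ | $\rho^{-1}(AT^3)^{1/4}$ |

The block rate $T^{-1/4}$ corresponds to the single point $R=V=T^{3/4}$. To reach the rest of the region we use a dual update under which every restart pays for itself. The lower bound moves the price along a martingale that avoids its own past. For one constraint we also give tight bounds against comparators that use at most $k$ mixed policies. Already $k=2$ can improve on the standard benchmark by $\Omega(T)$, and it is attainable at the EXP4 rate up to logarithms.

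Sec. 2 defines the benchmark and shows that it is the strongest. Sec. 3 treats full information, and Sec. 4 treats contextual bandits. Full proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Definitions

The horizon $T$ is known. We write $\|\cdot\|$ for the Euclidean norm and $c$ for positive absolute constants. The notation $\tilde O,\tilde\Theta$ hides dependence on $m$ and factors polylogarithmic in $K$ and $T$.

*Tolerances* are numbers $E_0=R$ and $E_1=V_1,\dots,E_m=V_m$ in $[1,T]$. Throughout, $e_1\le e_2\le e_3$ are the three smallest entries of the list $(E_0,\dots,E_m,T)$.

A *base learner of complexity* $A\ge1$ takes a parameter $\varepsilon>0$ and has regret at most $A/\varepsilon+\varepsilon n$ after $n$ rounds, for every $n$. Consider online mirror descent with an $\alpha$-strongly convex mirror map, Bregman divergence at most $D_0$ from the starting point, and gradients of dual norm at most $G$. With step size $\mu$ its regret is at most $D_0/\mu+\mu nG^2/(2\alpha)$ (Bubeck, 2015, proof of Theorem 4.2). It therefore has complexity $\max\{1,D_0G^2/(2\alpha)\}$.

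### 2.2 Online Convex Programming with Constraints

In round $t$ the learner picks $x_t$ in a compact convex set $\mathcal X$. It then receives a loss $\ell_t:\mathcal X\to[0,1]$ and constraints $f_t:\mathcal X\to[-1,1]^m$, all convex and $G$-Lipschitz. Write $F_t=(\ell_t,f_t)$, with coordinates $0,\dots,m$. As in Sun et al. (2016), we assume
$$\mathcal O=\{x\in\mathcal X: f_t(x)\le0\ \ \forall t\}\neq\emptyset .$$
An instance has *margin* $\rho$ if some $x$ has $f_{t,i}(x)\le-\rho$ for all $t$ and $i$.

A *response* is any map $x(\cdot):\mathbb R_+^m\to\mathcal X$. Its *charge* in round $t$ is
$$b_t=\sup_{\lambda\ge0}\ \big[\ell_t(x(\lambda))+\lambda^\top f_t(x(\lambda))\big]\ \ge 0. \tag{1}$$
Let $B_k$ be the infimum of $\sum_tb_t$ over responses with at most $k$ values, and let $B_\infty$ be the infimum over all responses. A constant response has finite charges exactly when it lies in $\mathcal O$. Hence
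$$B_\infty\le\dots\le B_2\le B_1=\min_{x\in\mathcal O}\sum_t\ell_t(x)\le T .$$

The first step of this hierarchy can already be large. Let $\mathcal X=[0,1]$ and $\ell_t(x)=1-x$. Let $f_t(x)=x$ in $n\ge1$ hazardous rounds and $f_t=-1$ in the others. Then $B_1=T$. The response $x(\lambda)=\mathbb 1\{\lambda\le1\}$ is charged $1$ in hazardous rounds and $0$ otherwise, so $B_2\le n$.

For weights $\alpha\in\mathbb R_+^T$ define
$$\mathrm{OPT}(\alpha)=\min\Big\{\sum_t\alpha_t\ell_t(x):\ x\in\mathcal X,\ \sum_t\alpha_tf_t(x)\le0\Big\}.$$
A *fractional partition* is a finite family of weight vectors that sum to the all-ones vector.

**Proposition 2.1.** *$B_\infty=\sup\sum_j\mathrm{OPT}(\alpha^j)$, where the supremum is over fractional partitions $(\alpha^j)$.*

In words, the rounds are grouped in the least favorable way, and each group gets its best decision that is safe on average.

Call a benchmark *order-free* if it is unchanged by permuting the rounds and is multiplied by $n$ when every round is repeated $n$ times. Both benchmarks of Sun et al. and all the $B_k$ are order-free.

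**Proposition 2.2.** *Let $B$ be order-free. Suppose an algorithm has expected loss at most $B+o(T)$ and expected violation at most $o(T)$ on every interval of rounds, uniformly over instances. Then $B\ge B_\infty$ on every instance. For $m=1$, intervals that start at round 1 suffice.*

Both propositions are proved in Appendix A. The case $m=1$ of Proposition 2.2 is essentially the tightness theorem of Mannor et al. (2009).

We say that an algorithm *meets the tolerances against $B_k$* if, on every instance fixed in advance,
$$\mathbb E\Big(\sum_t\ell_t(x_t)-B_k\Big)_+\le R,\qquad \mathbb E\Big(\sum_tf_{t,i}(x_t)\Big)_+\le V_i\quad(1\le i\le m). \tag{2}$$
Our lower bounds assume only (2). Our upper bounds also allow an adaptive adversary and control the violation on every interval.

### 2.3 Contextual Bandits with Risk Constraints

In round $t$ the environment prepares a context $s_t$ and, for each of $K\ge2$ arms, a cost $c_t[a]\in[0,1]$ and risks $r_t[a]\in[0,1]^m$. The learner sees $s_t$, pulls $a_t$, and observes only $c_t[a_t]$ and $r_t[a_t]$. The thresholds are $\beta\in[0,1]^m$. A set $\Pi$ of $N$ experts maps contexts to distributions over arms.

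Take $\mathcal X=\Delta(\Pi)$ and
$$F_t(w)=\mathbb E_{\pi\sim w,\ a\sim\pi(s_t)}\,\big(c_t[a],\ r_t[a]-\beta\big).$$
This defines $\mathcal O$, the margin and $B_k$. For the learner's own performance, $F_t(x_t)$ denotes the realized vector $(c_t[a_t],r_t[a_t]-\beta)$. Proposition 2.2 applies to all learners that choose a mixture before seeing the context, as EXP4.R and our algorithm do. The lower bounds in Sec. 4 hold for arbitrary learners.

## 3 Online Learning Against Responses

A response may use a different decision at every price, so we run separate base learners at different prices. Each new learner has a start-up cost, and the difficulty is to pay for all of them.

### 3.1 Algorithm

We start from the primal-dual scheme of Mahdavi et al. (2012) and make two changes. First, we round the weights on loss and constraints *up to scale*, which removes one dimension from the grid. Second, once the dual variable has moved a distance $\kappa$, we pull it halfway back and discard all base learners. This averaging step also appears, for a different purpose, in the Lookahead optimizer (Zhang et al., 2019). Here it gains $\kappa^2/4$ in the dual analysis, which covers the start-up costs.

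**Algorithm 1 (OCP with price-indexed learners).**

Set $\tau=1/(8(m+1)T)$ and $\kappa=\tau e_3/3$. Initialize $L=R$, $q=\bar q=0\in\mathbb R^m$, and an empty pool of base learners. For $t=1,\dots,T$:

1. Set $\theta_t=(1/L,\ q[1]/V_1,\dots,q[m]/V_m)$. Define $\bar\theta$ in the same way from $\bar q$.
2. Let $p$ index a largest coordinate of $\theta_t$. Let $h$ be the least integer power of $1+\kappa$ with $h\ge\theta_t[p]$, and set $\gamma=h/\theta_t[p]$.
3. Set $\hat\theta[p]=h$. For $i\ne p$, obtain $\hat\theta[i]$ by rounding $\gamma\theta_t[i]$ toward $\bar\theta[i]$ onto the grid $\bar\theta[i]+\tau\mathbb Z$. Call $(p,\hat\theta)$ the current *cell*.
4. If the pool has no learner for this cell, add one with $\varepsilon=\tau/((m+1)h)$. Play this cell's decision $x_t$, and give its learner the loss $\theta_t^\top F_t/((m+1)h)$.
5. Update $q[i]\leftarrow\max\{0,\ q[i]+f_{t,i}(x_t)/V_i\}$ for each $i$.
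6. If $\|q-\bar q\|\ge\kappa$, complete the *segment*: set both $q$ and $\bar q$ to $(q+\bar q)/2$, and empty the pool.
7. If $\|\bar q\|\ge1$, complete the *epoch*: double $L$ and set $q=\bar q=0$.

The loss in Step 4 combines the coordinates of $F_t$ with nonnegative weights of sum at most one. It is therefore convex, $G$-Lipschitz and bounded by one in absolute value.

### 3.2 Analysis of Algorithm 1

**Theorem 3.1.** *Suppose the base learner has complexity $A$ and*
$$e_1^2e_2e_3\ \ge\ 2^{22}(m+1)^6AT^3 . \tag{3}$$
*Then Algorithm 1 satisfies, for every interval $I$ and every constraint $i$,*
$$\sum_{t=1}^T\ell_t(x_t)\le B_\infty+R,\qquad \sum_{t\in I}f_{t,i}(x_t)\le 3V_i\log_2(6T). \tag{4}$$

*Proof sketch.* Within a segment, only the coordinates with the two smallest tolerances cross several grid points, and rescaling removes one coordinate. Under (3), the start-up costs of the segment's cells then total at most $\kappa^2/4$, which the pull-back recovers. It follows that a completed epoch has regret at most $-L/2$, and the last epoch has regret at most $L/2$. Since $L$ doubles, these nearly cancel. The regret is never below $-T$, so there are $O(\log T)$ epochs. Appendix B has the full proof.

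### 3.3 A Matching Lower Bound

**Theorem 3.2.** *Let all tolerances be at most $2^{-14}T$. There is a decision set on which mirror descent has complexity $O(\ln T)$ and on which meeting the tolerances against $B_\infty$ requires*
$$e_1^2e_2e_3\ \ge\ c\,T^3/\ln T .$$
*This holds even for linear instances with margin $e_1/(64R)$.*

*Proof sketch.* The game runs in phases. In each phase the learner can exchange one objective for another at posted rates. The rates form a martingale, so trading across phases gains nothing in expectation. Every new vector of rates comes with a new learning problem. A response has to solve only the problem attached to its own price, since in all other phases it profits from the exchange. The learner has to solve all of them, and the martingale can visit about $T^2/(e_2e_3)$ distinct rates. Appendix C has the full proof.

## 4 Contextual Bandits Against Responses

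### 4.1 Algorithm

The dual update uses only the observed risks, so it remains to supply a bandit base learner. We use EXP4-IX (Neu, 2015) with $\eta=\varepsilon/(3K)$. It maps losses affinely from $[-1,1]$ to losses $l_t[a]\in[0,1]$, starts from uniform weights, and draws $a_t$ from $p_t=\sum_\pi w_t[\pi]\pi(s_t)$. It then updates
$$\hat l_t[a]=\frac{l_t[a]\,\mathbb 1\{a_t=a\}}{p_t[a]+\eta},\qquad w_{t+1}[\pi]\propto w_t[\pi]\exp\big(-\eta\,\pi(s_t)^\top\hat l_t\big).$$
We call Algorithm 1 with this base learner EXP4.Price.

### 4.2 Analysis of EXP4.Price

**Theorem 4.1.** *Let $\nu\in(0,1)$, and suppose (3) holds with $A=15K\ln((N+1)T/\nu)$. Against any adaptive adversary, EXP4.Price satisfies (4) with probability at least $1-\nu$.*

**Theorem 4.2.** *Let $K\ge17$ and $N\ge(KT)^4$, and let all tolerances be at most $2^{-14}T$. There is a set of at most $N$ experts for which meeting the tolerances against $B_\infty$ requires*
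$$e_1^2e_2e_3\ \ge\ c\,\frac{T^3K\ln N}{\ln K\,\ln T}.$$
*This holds even for instances with margin $e_1/(64R)$.*

The proofs are in Appendix D. Taking $\nu=1/T$ turns (4) into bounds of the form (2), so the two theorems determine the attainable region up to logarithms. With one constraint, for example, the violation $T^{3/4}$ of EXP4.R is compatible with regret $T^{5/8}$ against $B_\infty$, and with no smaller exponent. Any algorithm that always has $\tilde O(\sqrt{TK\ln N})$ violation has nearly linear regret against $B_\infty$ on some instance.

### 4.3 Extensions to Simple Responses and to Zero Violation

For one constraint we can interpolate between $B_1$ and $B_\infty$.

**Theorem 4.3.** *Let $m=1$ and $k\ge1$.*

*(a) If $e_1^2\ge2^{25}\,kKT\ln(33NT/\nu)$, then some algorithm satisfies (4), with $B_k$ in place of $B_\infty$, with probability at least $1-\nu$.*

*(b) Under the hypotheses of Theorem 4.2, there is a set of at most $N$ experts for which meeting the tolerances against $B_k$ requires*
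$$e_1^2\ \ge\ c\,\min\{k,\,T/e_2\}\,TK\ln N/\ln K.$$

Since $B_\infty\le B_k$, part (a) and Theorem 4.1 together match part (b). The case $k=1$ gives, up to logarithms, the high-probability guarantee that Sun et al. (2016) left open.

**Corollary 4.4.** *Let $K$ and $N$ be as in Theorem 4.2, and let a margin $\rho\le1/64$ be known. Let $R_m$ be the entry in the last column of the table in Sec. 1, and suppose $T/R_m$ exceeds a sufficiently large polylogarithmic factor. Consider algorithms that achieve $\sum_{t\le T}(r_t[a_t]-\beta)\le0$ with probability at least $1-1/T$. Among them, the minimax expected positive part of the regret against $B_\infty$ is $\tilde\Theta(R_m)$.*

Both results are proved in Appendix E.

## 5 Conclusion

The impossibility of competing with policies that are safe on average forces a retreat only as far as $B_\infty$. The guarantees available against $B_\infty$ are described by one inequality in the three smallest tolerances. We have not optimized the logarithmic factors or the dependence on $m$. Our lower bounds use decision sets and expert sets that grow with $T$, so they do not determine the region for a fixed number of arms without contexts. Like EXP4, our algorithm takes time linear in $N$ per round.

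# Appendix

## A Proofs of Propositions 2.1 and 2.2

Write $\mathcal L_t(x,\lambda)=\ell_t(x)+\lambda^\top f_t(x)$ and $d(\alpha,\lambda)=\min_x\sum_t\alpha_t\mathcal L_t(x,\lambda)$. Since $\mathcal X$ is compact and convex, the minimax theorem gives $\mathrm{OPT}(\alpha)=\sup_{\lambda\ge0}d(\alpha,\lambda)$.

*Proof of Proposition 2.1.* Let $P$ be the supremum in the statement. Every response satisfies $d(\alpha,\lambda)\le\sum_t\alpha_t\mathcal L_t(x(\lambda),\lambda)\le\sum_t\alpha_tb_t$. Taking the supremum over $\lambda$ and summing over a partition gives $P\le B_\infty$.

Conversely, let $\Lambda$ be a finite set of prices. The minimax theorem gives
$$\min_{x(\cdot)}\sum_t\max_{\lambda\in\Lambda}\mathcal L_t(x(\lambda),\lambda)=\max_{(\alpha^\lambda)}\sum_{\lambda\in\Lambda}d(\alpha^\lambda,\lambda)\le P,$$
where the maximum on the right is over fractional partitions indexed by $\Lambda$. The responses for which the sum on the left is at most $P$ thus form a nonempty closed subset of the compact product space $\mathcal X^{\mathbb R^m_+}$. These sets shrink as $\Lambda$ grows, so they have a common element. That response has $\sum_tb_t\le P$. ∎

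*Proof of Proposition 2.2.* Fix an instance with benchmark value $B$, a fractional partition $(\alpha^j)$ and prices $\lambda_j$. Repeat every round $n$ times. Put $n\alpha^j_t+O(1)$ copies of round $t$ in block $j$, and present the blocks one after another, each in uniformly random order. The new instance has benchmark value $nB$.

When $i$ rounds of a block remain, their empirical distribution is within $O(i^{-1/2})$ of the block's in expected total variation. The next round is uniform among them. So the learner's expected sum of $\mathcal L(\cdot,\lambda_j)$ over block $j$ is at least $n\,d(\alpha^j,\lambda_j)-O(\sqrt n)$. If $G_j$ is its expected constraint sum in block $j$, then
$$nB+o(n)\ \ge\ n\sum_jd(\alpha^j,\lambda_j)-\sum_j\lambda_j^\top G_j .$$
The interval guarantee bounds the last sum by $o(n)$. For $m=1$, order the blocks by decreasing $\lambda_j$. Summation by parts then writes that sum as a nonnegative combination of prefix sums, so prefixes suffice. Let $n\to\infty$, and take the supremum over prices and partitions. ∎

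## B Analysis of Algorithm 1 and Proof of Theorem 3.1

Fix any response with $\sum_tb_t\le T$. Let $q_t$ be the value of $q$ at the start of round $t$, and let $g_t[i]=f_{t,i}(x_t)/V_i$. Then
$$\theta_t^\top F_t(x_t)=\ell_t(x_t)/L+q_t^\top g_t .$$
At the start of every round, $\|\bar q\|<1$ and $\|q_t-\bar q\|<\kappa\le1/48$.

**Lemma B.1.** *The sum of $h^2$ over the cells used in one segment is at most $144(m+1)e_3/(e_1^2e_2)$.*

*Proof.* For each $i\in\{0,\dots,m\}$ we have $E_i\bar\theta[i]\le1$ and $E_i|\theta_t[i]-\bar\theta[i]|<\kappa$. For $i=0$ this uses $L\ge R$. Since $1\le\gamma<1+\kappa$,
$$|\gamma\theta_t[i]-\bar\theta[i]|<3\kappa/E_i=\tau e_3/E_i . \tag{5}$$

Fix $p$. By (5), the possible values of $h$ are powers of $1+\kappa$ in an interval of length $6\kappa/E_p$ whose upper end is at most $2/E_p$. Summing the geometric series gives $\sum h\le8/E_p$. Hence $\sum h^2\le16/E_p^2$ over these values.

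Now let $i\ne p$. By (5), $\hat\theta[i]$ takes at most $3e_3/E_i$ values if $i$ has one of the two smallest tolerances, and exactly one value otherwise. The cells with index $p$ therefore contribute at most
$$\frac{16}{e_1^2}\cdot\frac{3e_3}{e_2},\qquad \frac{16}{e_2^2}\cdot\frac{3e_3}{e_1},\qquad\text{or}\qquad \frac{16}{e_3^2}\cdot\frac{9e_3^2}{e_1e_2},$$
according as $p$ has the smallest, the second smallest, or another tolerance. Each is at most $144e_3/(e_1^2e_2)$. Sum over $p$. ∎

**Lemma B.2.** *Every segment $S$, completed or not, satisfies*
$$\sum_{t\in S}\Big(\frac{\ell_t(x_t)-b_t}{L}+q_t^\top g_t\Big)\le\frac{\kappa^2}4+\tau\sum_{t\in S}(m+2+b_t).$$

*Proof.* Fix a cell. Each $\hat\theta[i]$ lies between $\bar\theta[i]$ and $\gamma\theta_t[i]$, so $\hat\theta\ge0$ and $\hat\theta[0]>0$. Let $\hat x$ be the response's decision at the price $(\hat\theta[i]/\hat\theta[0])_{i\ge1}$. By (1), $\hat\theta^\top F_t(\hat x)\le\hat\theta[0]\,b_t$ for all $t$. In each round of this cell, $\|\theta_t-\hat\theta/\gamma\|_\infty\le\tau$. Hence
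$$\theta_t^\top F_t(\hat x)-b_t/L\le\tau(m+1+b_t). \tag{6}$$

If the cell is used $n$ times, its learner's regret against $\hat x$ on the losses $\theta_t^\top F_t$ is at most $A(m+1)^2h^2/\tau+\tau n$. By Lemma B.1, the first terms sum over cells to at most
$$\frac{144(m+1)^3Ae_3}{\tau e_1^2e_2}\le\frac{\tau^2e_3^2}{36}=\frac{\kappa^2}4 .$$
The inequality follows from (3), because $144\cdot36\cdot8^3<2^{22}$. Adding (6) over the segment proves the lemma. ∎

**Lemma B.3.** *Let a segment $S$ start at $\bar q$. Let $q'$ be the value of $q$ after its last Step 5, and let $\bar q'=(\bar q+q')/2$. Then*
$$\sum_{t\in S}q_t^\top g_t\ \ge\ \|\bar q'\|^2-\|\bar q\|^2+\frac14\|q'-\bar q\|^2-\frac{m|S|}{2e_1^2}.$$

*Proof.* Step 5 increases $\|q\|^2$ by at most $2q_t^\top g_t+m/e_1^2$. Sum over $S$ and apply the parallelogram identity in the form
$$\tfrac12\big(\|q'\|^2-\|\bar q\|^2\big)=\|\bar q'\|^2-\|\bar q\|^2+\tfrac14\|q'-\bar q\|^2 .\qquad∎$$

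*Proof of Theorem 3.1.* Number the epochs $j=0,1,\dots$, so that $L=2^jR$ in epoch $j$. Let $W_j$ be the sum of $\ell_t(x_t)-b_t$ over that epoch. Combine Lemmas B.2 and B.3 and sum over its segments.

A completed segment has $\|q'-\bar q\|\ge\kappa$, which cancels its term $\kappa^2/4$. At most one segment is incomplete. The squared norms telescope from $0$. With $\bar q'$ taken from the epoch's last segment, we get
$$\frac{W_j}{2^jR}\le\frac{\kappa^2}4+\tau(m+3)T+\frac{mT}{2e_1^2}-\|\bar q'\|^2\le\frac12-\|\bar q'\|^2 .$$
Here we used $\tau(m+3)T\le1/4$ and $e_1^2\ge2^{22}(m+1)^6T$. The latter follows from (3) and $e_2,e_3\le T$.

Thus $W_j\le2^{j-1}R$ always, and $W_j\le-2^{j-1}R$ if epoch $j$ is completed. If $J$ epochs are completed, then
$$\sum_t(\ell_t(x_t)-b_t)\le-(2^J-1)R/2+2^{J-1}R=R/2 .$$
Taking the infimum over responses gives the regret bound.

Losses and charges are nonnegative, so $-T\le\sum_{j<J}W_j\le-(2^J-1)R/2$. Hence $J+1\le\log_2(6T)$. Within an epoch, $q[i]+\bar q[i]$ stays in $[0,3]$. Step 5 changes it by at least $g_t[i]$, and Step 6 leaves it unchanged. So $\sum f_{t,i}(x_t)\le3V_i$ over any interval inside one epoch. Summing over epochs gives the violation bound. ∎

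## C Proof of Theorem 3.2

### C.1 A martingale that avoids its past

Part (b) below is an anisotropic form of the classical estimate for the range of a planar walk (Dvoretzky and Erdős, 1951).

**Lemma C.1.**

*(a) For each integer $p\ge0$ there is a martingale $Z_1,\dots,Z_{p+1}$ in $\{-p,\dots,p\}$ whose values are distinct.*

*(b) For reals $n_2\ge n_3\ge3$ there is a martingale $Z_1,\dots,Z_M$ in $\mathbb Z^2\cap([-n_2,n_2]\times[-n_3,n_3])$, with $M\ge n_2n_3/(576\ln n_3)$, whose values are distinct with probability at least $1/2$.*

*Proof.* Given a bounded martingale walk that stops almost surely, let $Z_j$ be the $j$-th distinct point it visits, or its final position if there is no such point. Optional stopping shows that $(Z_j)$ is a martingale. For (a), use simple random walk stopped at $\pm p$.

For (b), let $n=\lfloor n_3/3\rfloor$ and $p=\lfloor n_2/n_3\rfloor$. The walk starts at the origin and moves in stages. In a stage, the first coordinate performs simple random walk until it has moved by $\pm p$. The second coordinate then takes one uniform $\pm1$ step. After $j$ stages the position is $(pS_j[1],S_j[2])$, where the coordinates of $S$ are independent simple random walks.

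Stop after $n^2$ stages, or earlier if $\|S_j\|_\infty=3n$. The walk stays in the box. By Doob's inequality, it stops early with probability at most $2n^2/(3n)^2=2/9$.

For the unstopped $S$, let $Q$ count the pairs $0\le i,j<n^2$ with $S_i=S_j$. We have $\Pr(S_{2j}=0)=\big(\binom{2j}j4^{-j}\big)^2\le1/(2j+1)$, and so $\mathbb EQ\le n^2(1+2\ln n)$. By Cauchy–Schwarz, $S_0,\dots,S_{n^2-1}$ take at least $n^4/Q$ values. By Markov's inequality, this is at least $n^2/(4+8\ln n)$ with probability at least $3/4$.

The stage starting from $S_j$ visits at least $p$ points of $\{(y,S_j[2]):|y-pS_j[1]|<p\}$. These sets are disjoint for distinct values of $S_j$, because its two coordinates have the same parity. So with probability at least $3/4-2/9>1/2$, the stopped walk visits at least
$$M=\big\lceil pn^2/(4+8\ln n)\big\rceil\ge n_2n_3/(576\ln n_3)$$
points. ∎

### C.2 The construction

This subsection is shared with the bandit lower bound. We describe the outcome of a decision by $\phi=(\ell-\tfrac12,f)\in\mathbb R^{m+1}$, and write $\mathbf 1_i$ for the $i$-th unit vector.

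Let $i_1,i_2,i_3$ be distinct coordinates with tolerances $e_1,e_2,e_3$. The index $l$ ranges over $\{2,3\}$. If $m=1$, there is no $i_3$ and $l=2$ only. Set
$$\Delta=64e_1/T\le2^{-8},\qquad n_l=T/(2^{12}e_l)\ge4 .$$
Take the martingale $Z_1,\dots,Z_M$ of Lemma C.1, using part (a) with $p=\lfloor n_2\rfloor$ if $m=1$. In both cases
$$M\ge c\,T^2/(e_2e_3\ln T). \tag{7}$$
Call the integer points $z=(z_l)$ of its box *sites*. There are at most $T^2/2$ of them.

**Weights.** Define an affine map $\theta(z)\in\mathbb R_+^{m+1}$ by
$$\theta(z)[i_1]=1,\qquad \theta(z)[i_l]=\frac{e_1}{e_l}+32\Delta z_l\in\Big[\frac{e_1}{2e_l},\frac{3e_1}{2e_l}\Big].$$
If coordinate $0$ is not among these, give it weight $e_1/R$. All remaining weights are zero.

**Outcomes.** For $u=(u_l)$ with $|u_l|\le1$, and for $|\zeta|\le1/4$, let
$$\phi(z,u,\zeta)=\zeta\,\mathbf 1_{i_1}+\frac1{16}\sum_lu_l\big(\mathbf 1_{i_l}-\theta(z)[i_l]\,\mathbf 1_{i_1}\big).$$
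Its entries lie in $[-1/2,1/2]$. There is also a safe outcome $\phi^\circ=(1/4,-\rho,\dots,-\rho)$ with $\rho=e_1/(64R)$, which provides the margin. The weight of coordinate $0$ is at least $e_1/(2R)$, and the other weights sum to at most $4$. Hence
$$\theta(z)^\top\phi(z,u,\zeta)=\zeta,\qquad \theta(z)^\top\phi^\circ\ge\frac{e_1}{8R}-4\rho\ge\Delta. \tag{8}$$

**Phases.** Split time into phases of length $H$, the last possibly shorter. Phase $j$ is played at site $Z_j$. It is *fresh* if this site has not occurred before. Write $z(t)$ for the site of round $t$, and $\phi_t$ for the learner's outcome. The environment will use only the sites so far and randomness independent of $(Z_j)$.

**Lemma C.2.** *Suppose $T\le HM$ and the environment has the following two properties.*

*(i) For every site $v$ there is, in hindsight, a decision $x^v$ whose outcome in each round $t$ is $\phi(z(t),\operatorname{sign}(z(t)-v),\zeta_t)$. Here $\zeta_t\le\Delta$ always, $\zeta_t=0$ if $z(t)=v$, and $\operatorname{sign}0=0$.*

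*(ii) Every learner has $\mathbb E\sum_t\theta(z(t))^\top\phi_t\ge\Delta T/8$.*

*Then no algorithm meets the tolerances against $B_k$ when $k\le\infty$ is at least the number of sites.*

*Proof.* We first show that $B_k\le T/2$. Given a price $\lambda$, let $\theta'=(1,\lambda)$. We find a site $v$ such that every outcome $\phi$ of $x^v$ has $\theta'^\top\phi\le0$.

If $\theta'[i_1]=0$, take the coordinatewise largest site. Then $u\le0$ in every round, which suffices.

Otherwise let $\omega_l=\theta'[i_l]/\theta'[i_1]$, and choose each $v_l$ to minimize $|\omega_l-\theta(v)[i_l]|$. In a round at site $z$,
$$\frac{\theta'^\top\phi}{\theta'[i_1]}=\zeta_t+\frac1{16}\sum_l\operatorname{sign}(z_l-v_l)\big(\omega_l-\theta(z)[i_l]\big).$$
This is zero if $z=v$. The weights have spacing $32\Delta$, so each summand with $z_l\ne v_l$ is at most $-16\Delta$. For $z\ne v$ the expression is therefore at most $\Delta-\Delta=0$. The response $\lambda\mapsto x^v$ thus has $b_t\le1/2$ in every round.

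Now let $\Phi=\sum_t\phi_t$. Since $B_k\le T/2$, an algorithm satisfying (2) has $\mathbb E(\Phi[i])_+\le E_i$ for all $i$. The outcomes in phase $j$ depend only on $Z_1,\dots,Z_j$ and independent randomness, and $\theta(Z_j)$ is a martingale. Therefore
$$\mathbb E\sum_t\theta(z(t))^\top\phi_t=\mathbb E\,\theta(Z_M)^\top\Phi\le\sum_iE_i\max_z\theta(z)[i]\le5e_1 .$$
This contradicts (ii), since $\Delta T/8=8e_1$. ∎

### C.3 The full information environment

A decision is a pair $(w,y)$. Here $w$ is a distribution over the sites and a symbol $\circ$, and $y$ lies in the unit ball of $\mathbb R^T$. Let $\sigma_t$ be independent uniform signs, and let $\chi_t$ indicate that round $t$ is in a fresh phase. The outcome of $(w,y)$ is
$$w[\circ]\,\phi^\circ+\sum_vw[v]\,\phi\big(z(t),\operatorname{sign}(z(t)-v),\chi_t\Delta\big)+\frac{\chi_t\sigma_ty[t]}8\,\mathbf 1_{i_1}.$$
It is linear in $(w,y)$, with entries in $[-1/2,1/2]$. The mirror map $\sum_vw[v]\ln w[v]+\|y\|^2/2$, with the sum including $\circ$, gives complexity $O(\ln T)$.

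Take $H=\lfloor1/(64\Delta^2)\rfloor\ge cT^2/e_1^2$, and suppose $T\le HM$.

For (i), let $w$ be the point mass at $v$. Set $y[t]=-8\Delta\sigma_t$ during the fresh phase at $v$, if there is one, and $y[t]=0$ elsewhere. The choice of $H$ gives $\|y\|\le1$.

For (ii), the learner's decision is independent of $\sigma_t$. By (8), the expected sum is at least $\Delta\,\mathbb E\sum_t\chi_t\ge\Delta T/2$.

By Lemma C.2, meeting the tolerances therefore requires $T>HM$. Together with (7), this proves Theorem 3.2. ∎

## D Analysis of the Bandit Setting

### D.1 Proof of Theorem 4.1

We include the argument of Neu (2015), in a form that holds at all times. Consider one copy of EXP4-IX, and let $\Gamma=\ln((N+1)T/\nu)$. Let $u_t\in[0,1]^K$ be determined before $a_t$ is drawn, and put $y=\eta\,u_t[a_t]\,l_t[a_t]/p_t[a_t]$. Then
$$\eta\,u_t^\top\hat l_t\le\frac y{1+y}\le\ln(1+y),\qquad \mathbb E_t(1+y)\le\exp(\eta\,u_t^\top l_t).$$
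So $\exp\big(\eta\sum_tu_t^\top(\hat l_t-l_t)\big)$ is a supermartingale. Apply Ville's inequality with $u_t=\pi(s_t)$ for each expert, and with $u_t$ the all-ones vector. With probability at least $1-\nu/T$, all $N+1$ sums $\sum_tu_t^\top(\hat l_t-l_t)$ stay below $\Gamma/\eta$ at all times.

We have $\sum_\pi w_t[\pi](\pi(s_t)^\top\hat l_t)^2\le\|\hat l_t\|_1$ and $p_t^\top\hat l_t=l_t[a_t]-\eta\|\hat l_t\|_1$. The exponential weights inequality for nonnegative losses then gives, for every $\pi$,
$$\sum_tl_t[a_t]-\sum_t\pi(s_t)^\top\hat l_t\le\frac{\ln N}\eta+\frac{3\eta}2\sum_t\|\hat l_t\|_1 .$$
On the event above, the regret after $n$ rounds on the original scale $[-1,1]$ is thus at most
$$4\Gamma/\eta+3\eta Kn+3\Gamma\le15K\Gamma/\varepsilon+\varepsilon n$$
when $\varepsilon\le2$. For $\varepsilon>2$ the right side bounds the regret trivially.

At most $T$ copies are created. With probability at least $1-\nu$, each has complexity $15K\Gamma$ against all mixtures simultaneously. Appendix B uses only these regret bounds and the realized outcomes, so it applies pathwise. ∎

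### D.2 Proof of Theorem 4.2

We use Appendix C.2 with all thresholds equal to $1/2$. As in Seldin and Lugosi (2016), the factor $\ln N/\ln K$ comes from running independent bandit problems on different contexts. Set
$$K'=\Big\lfloor\frac{K-1}8\Big\rfloor\ge2,\qquad D=\Big\lfloor\frac{\ln N}{2\ln K}\Big\rfloor,\qquad n^*=\Big\lfloor\frac{K'}{10^5\Delta^2}\Big\rfloor\ge1,\qquad H=Dn^* .$$
Suppose $T\le HM$.

**Contexts and arms.** A phase at site $z$ shows each context $(z,d)$, $d\in[D]$, for $n^*$ rounds. Each context has an independent uniform hidden label $j^*(z,d)\in[K']$. Let $\xi_t$ be independent with density $8\cos^2(4\pi\xi)$ on $[-1/8,1/8]$.

There is an arm $(u,j,\sigma)$ for each choice of $u_l\in\{\pm1\}$, $j\in[K']$ and $\sigma\in\{\pm1\}$. On context $(z,d)$ its outcome is
$$\phi\big(z,\ u,\ \sigma\xi_t+\chi_t\Delta\,\mathbb 1\{j\ne j^*(z,d)\}\big),$$
where $\chi_t$ again indicates a fresh phase. All other arms, of which there is at least one, have outcome $\phi^\circ$.

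**Experts.** One expert always pulls a safe arm. There is also an expert for each site $v$ and each map $g:[D]\to[K']$. On context $(z,d)$ it chooses $j=g(d)$, a uniform $\sigma$, and a random $u$ with mean $\operatorname{sign}(z-v)$. This makes at most $T^2K^D\le N$ experts.

The uniform $\sigma$ cancels the noise exactly. So the expert with site $v$ and $g=j^*(v,\cdot)$ satisfies property (i) of Lemma C.2.

**Property (ii).** Condition on the sites. Fix a context of a fresh phase, shown $n\le n^*$ times, and condition on all other hidden labels. The label of this context has not affected earlier rounds.

Since $\xi_t$ is symmetric, pulling an arm with label $j$ reveals only an independent sample of $\xi$ if $j=j^*$, and of $\xi+\Delta$ otherwise. We may draw these samples in advance, in one stack per label. Let $P_j$ be the law when $j^*=j$, and let $P_0$ be the law when every stack is shifted by $\Delta$.

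Let $N_j$ count the pulls of label $j$ on this context in this phase, and let $n_0=\lfloor8n/K'\rfloor$. Put $Y_j=N_j$ if $N_j\le n_0$, and $Y_j=n$ otherwise. Then $N_j\le Y_j\le n$ and $\sum_jY_j\le n+nK'/8$. Moreover, $Y_j$ depends on stack $j$ only through its first $n_0$ entries.

The square root $\psi$ of the noise density has $\|\psi'\|_{L^2}=4\pi$, so $\|\psi-\psi(\cdot-\Delta)\|_{L^2}\le4\pi\Delta$. This Hellinger distance dominates total variation, and its square is subadditive over products. The laws of $Y_j$ under $P_j$ and $P_0$ therefore differ in total variation by at most $4\pi\Delta\sqrt{n_0}\le1/8$. Hence
$$\frac1{K'}\sum_j\mathbb E_jN_j\le\frac1{K'}\sum_j\mathbb E_0Y_j+\frac n8\le\frac n{K'}+\frac n4\le\frac{3n}4 .$$

In expectation, then, at least a quarter of the fresh rounds use a wrong label or a safe arm. By (8), each such round contributes at least $\Delta$ in conditional expectation, and every other round contributes at least $0$. All phases are fresh with probability at least $1/2$. This proves (ii).

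By Lemma C.2, meeting the tolerances requires $T>HM$. Since
$$H\ge c\,\frac{K\ln N}{\ln K}\cdot\frac{T^2}{e_1^2}, \tag{9}$$
the theorem follows from (7). ∎

## E Proofs of Theorem 4.3 and Corollary 4.4

*Proof of Theorem 4.3(a).* Here $\tau=1/(16T)$ and $\kappa=1/48$. Replace Steps 2–4 of Algorithm 1 by a single copy of EXP4-IX per segment. This copy sees $\lfloor\theta_t[1]/\tau\rfloor\in\{0,\dots,32T\}$ as part of the context. Its experts are the maps from this range to $\Pi$ that change value at most $k-1$ times. There are at most $N^k(33T)^{k-1}$ of them. By Appendix D.1, with probability at least $1-\nu$ every copy has complexity $A_k=15kK\ln(33NT/\nu)$.

Since $\|\theta_t\|_1\le3/e_1$, we give the copy the loss $e_1\theta_t^\top F_t/3$ and set $\varepsilon=\tau e_1/3$. Its regret on $\theta_t^\top F_t$ after $n$ rounds is then at most $9A_k/(\tau e_1^2)+\tau n$. By hypothesis, this is at most $\kappa^2/4+\tau n$.

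Fix a response with values $w_1,\dots,w_k$ and $\sum_tb_t\le T$. The sets
$$C_j=\{\lambda\ge0:\ \ell_t(w_j)+\lambda f_t(w_j)\le b_t\ \ \forall t\}$$
are intervals that cover $[0,\infty)$. So the grid prices $L\tau i$, $0\le i\le32T$, split into at most $k$ consecutive runs, each inside one $C_j$. Drawing an expert from the corresponding $w_j$ for each run defines a mixture of the enlarged experts, and this mixture satisfies (6). Lemma B.2 follows, and the rest of Appendix B is unchanged. ∎

*Proof of Theorem 4.3(b).* In Appendix D.2, use Lemma C.1(a) with $p=\min\{\lfloor n_2\rfloor,\lfloor(k-1)/2\rfloor\}$. There are $2p+1\le k$ sites, and $M=p+1\ge\min\{n_2,k/2\}$. Lemma C.2 again forces $T>HM$, and (9) gives the claim. ∎

*Proof of Corollary 4.4.* In each of the three cases, $R_m$ is the value of $R$ at which the tolerances $(R,\rho R,\dots,\rho R)$ satisfy $e_1^2e_2e_3=T^3K\ln N$.

For the upper bound, take $\nu=1/T$, $R=C_mR_m$ and $V_i=V=\rho R$, with $C_m$ large enough for (3). Let $\delta=6V\log_2(6T)/T$, which is at most $\rho$ by the assumption on $T/R_m$. Run EXP4.Price on the tightened constraints $(f_{t,i}+\delta)/2$, which still have a common feasible point. By (4), $\sum_tf_{t,i}(x_t)\le0$ for every $i$.

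Mixing a solution of $\mathrm{OPT}(\alpha)$ with weight $\delta/\rho$ on the policy with margin $\rho$ makes it feasible for the tightened problem. By Proposition 2.1, tightening therefore raises $B_\infty$ by at most $\delta T/\rho$. With probability at least $1-1/T$, the regret is at most $R+6R\log_2(6T)$. The failure event adds at most one in expectation.

For the lower bound, every algorithm in the stated class has expected positive violation at most one. Suppose its expected positive regret were at most $R=R_m/\omega$, for a large polylogarithmic $\omega$. Set $V_i=64\rho R\le R$. Since $R_m\le T$, we have $\rho R_m\ge\sqrt{TK\ln N}$, so $V_i\ge1$ for large $T$. The algorithm then meets these tolerances on all instances with margin $e_1/(64R)=\rho$. But $e_1^2e_2e_3\le64^4\,T^3K\ln N/\omega^3$, which contradicts Theorem 4.2. ∎
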